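# Choosing the Greedy Order for Scheduling Deadline-Sensitive Parallel Tasks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cluster of $C$ machines must choose among tasks that have values, demands, deadlines and parallelism bounds at most $k$. If every task has slackness at least $s>1$, scanning by marginal value and accepting whatever fits earns a fraction $(s-1)/s$ of the optimal welfare. Loiseau and Wu showed that this is tight. We ask whether another order, fixed in advance, does better.

Put $N=s/(s-1)$. Suppose that $k/C$ is at most an explicit positive function of $s$, and that $sC$ is an integer. Then the best guarantee over all orders is exactly $1/R_s$, where
$$R_s=\min_{0<b\le1}\left(\frac1b+\frac{N^b}{s}\right).$$
In this regime the marginal value order is optimal if and only if $s\ge s^*\approx1.8065$. Below $s^*$, the marginal value should be multiplied by a power of the deadline. For $k=C$ on large clusters, the best guarantee is asymptotic, as $s\to1$, to the geometric mean of $1/R_s$ and $(s-1)/s$.

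We also allow the algorithm to reject tasks that fit. When $k$ divides $C$, the best deterministic guarantee is then $1-(1+k/C)/(2s)\pm O(s^{-3/2})$ for large $s$. As $s\to1$, with $k/C$ small enough in terms of $s$, it is $(\ln\ln N)^{-\Theta(1)}$.

**Categories and Subject Descriptors.** F.2.2 [Analysis of Algorithms and Problem Complexity]: Sequencing and scheduling

## 1. INTRODUCTION

### 1.1 Background and Motivation

A batch job in a cloud is useful only if it finishes on time, and it can occupy only a limited number of machines at once. Jain et al. [2] modeled the provider's problem of choosing a most valuable set of such jobs, and gave a greedy algorithm for it. Loiseau and Wu [1] raised the guarantee to $(s-1)/s$, where the slackness $s$ compares a task's deadline with its shortest execution time. They also proved that this is the limit for their class GREEDY.

A greedy algorithm has two parts, a selection order and an acceptance rule, and GREEDY fixes both. The order is by marginal value (value per unit of demand), as in the knapsack problem. The rule accepts every task that fits.

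Unlike space in a knapsack, however, machine time is not uniform. An early slot can serve every task, while a late slot serves few, so demand need not be the right measure of what a task consumes. This raises the question of this paper: *in which order should a greedy algorithm consider the tasks?*

### 1.2 Our Results

Task $T_i$ has value $v_i$, demand $D_i$, deadline $d_i$ and parallelism bound $k_i\le k\le C$. Throughout,
$$\theta=\frac{s-1}{s},\qquad N=\frac1\theta,\qquad \kappa=\frac kC .$$

**Definition 1.** A *fixed-order algorithm* chooses a total order on all quadruples $(v_i,D_i,d_i,k_i)$, knowing only $C$, $k$ and $s$. It scans the input in this order. It accepts or rejects each task deterministically and irrevocably, using only the tasks seen so far, and keeps the accepted set feasible. It is *eager* if it accepts whenever feasibility permits.

Thus GREEDY consists of the eager algorithms that sort by $v_i/D_i$. Our impossibility results cover every total order, including orders that are not monotone in the value.

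#### 1.2.1 Eager algorithms

Let $b\in(0,1]$ be the minimizer in the definition of $R_s$. It is unique by strict convexity. Put
$$a=1-b,\qquad \kappa_s=1-a-a/R_s .$$
Since $bR_s>1>a$, we have $\kappa_s>0$.

**Result (i): the best order.** *If $\kappa\le\kappa_s$, the eager algorithm that sorts by $v_id_i^{\,a}/D_i$ has guarantee $1/R_s$. If $sC$ is an integer, no eager algorithm does better, even for $k=1$.*

At $b=1$, the function $1/b+N^b/s$ has value $N$ and derivative $\ln N/(s-1)-1$. There is therefore a transition at the root $s^*\approx1.8065$ of
$$\ln\frac{s}{s-1}=s-1 .$$
For $s\ge s^*$ we get $a=0$, $\kappa_s=1$ and $1/R_s=\theta$, so the barrier of [1] extends to every order. For $s<s^*$ we get $1/R_s>\theta$. As $s\to1$, the guarantee $1/R_s$ is asymptotic to $\ln\ln N/\ln N$, compared with $1/N$ for GREEDY.

| $s$ | $a$ | $\kappa_s$ | $(s-1)/s$ | $1/R_s$ |
|---|---|---|---|---|
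| 2 | 0 | 1 | 0.500 | 0.500 |
| 1.5 | 0.233 | 0.685 | 0.333 | 0.351 |
| 1.1 | 0.587 | 0.292 | 0.091 | 0.205 |
| 1.01 | 0.742 | 0.154 | 0.010 | 0.140 |

**Result (ii): unrestricted parallelism.** *For $k=C$, an eager algorithm has guarantee $(1-o(1))\sqrt{\theta/R_s}$ as $s\to1$. For each fixed $s$, no eager algorithm exceeds $\sqrt{\theta/R_s}+o(1)$ as $C\to\infty$.*

#### 1.2.2 General acceptance rules

**Result (iii): large slackness.** *If $k$ divides $C$, the best guarantee of a fixed-order algorithm is $1-(1+\kappa)/(2s)\pm O(s^{-3/2})$. The marginal value order attains this expression.*

**Result (iv): small slackness.** *As $s\to1$, a fixed-order algorithm that sorts by $v_id_i/D_i$ has guarantee $\Omega(1/\ln\ln N)$, provided $\kappa\le1/(8\ln(\log_2N+3))$. For all $C$ and $k$, every fixed-order algorithm has guarantee $O(1/\sqrt{\ln\ln N})$.*

The algorithms are analyzed in Sections 3 and 4. The impossibility proofs are in the appendix.

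### 1.3 Related Work

Definition 1 is the fixed-priority model of Borodin, Nielsen and Rackoff [3]. Dividing values by a nonlinear measure of size is familiar from combinatorial auctions [4].

Guo and Shen [5] report a guarantee of $(C-k)/C$ for our problem, using a greedy and primal-dual approach. When $C/k$ is large, this exceeds the bounds here. Our results concern fixed-order algorithms, and show that no such algorithm can have that guarantee in general.

The closest work apart from [1] is by Schwiegelshohn and Schwiegelshohn [6]. For online jobs with $k_i=1$ and $v_i=D_i$ on $m$ machines, they obtain the competitive ratio $ms(N^{1/m}-1)$ by rejecting some jobs that fit. They also give an almost matching bound for adversarial arrival orders.

The acceptance rule behind Result (iii), and its constant, are theirs. We extend the rule to arbitrary values and unequal parallelism bounds, and prove the converse when the algorithm chooses the order. Their guarantee is at most $1/(s\ln N)$ for every $m$. Result (iv) shows that choosing the order improves this dependence exponentially as $s\to1$.

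The algorithm for Result (iv) uses the exponential prices of Awerbuch, Azar and Plotkin [7]. Its converse combines an Erdős–Szekeres argument with nested-interval instances of the kind used in online interval scheduling [8, 9].

## 2. PRELIMINARIES

### 2.1 Problem Description and Models

Values are positive reals, and $D_i,d_i,k_i$ are positive integers. A set of tasks is *feasible* if each $T_i$ in it can receive $D_i$ machine-slots among slots $1,\dots,d_i$, with at most $k_i$ in any slot, while no slot uses more than $C$ machines. We assume $d_i/\lceil D_i/k_i\rceil\ge s>1$ for all $i$. An algorithm has *guarantee* $r$ if its accepted value is always at least $r$ times the largest value of a feasible set.

Let $\ell_i=d_i-D_i/k_i$ be the *latest start* of $T_i$, and define
$$f_i(t)=\min\{D_i,\;k_i(t-\ell_i)^+\},\qquad F_S(t)=\sum_{i\in S}f_i(t).$$
So $f_i(t)$ is the work on $T_i$ that cannot be postponed beyond $t$. The definitions give
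$$\ell_i\ge\theta d_i,\qquad f_i(t)\le D_i\min\{1,t/d_i\}\le k_it/s. \tag{1}$$

The next lemma is a form of the boundary condition of [1]. For $k=1$ it is due to Horn [10].

**Lemma 1.** *A set $S$ is feasible if and only if $F_S(t)\le Ct$ for all real $t\ge0$. It suffices to check the deadlines.*

*Proof.* By the max-flow min-cut theorem, $S$ is feasible if and only if
$$\sum_{i\in S}\bigl(D_i-k_i\,|\{1,\dots,d_i\}\setminus Q|\bigr)^+\le C|Q|$$
for every set $Q$ of slots. Given $|Q|=t$, the left side is largest for $Q=\{1,\dots,t\}$, where it equals $F_S(t)$. The function $F_S(t)-Ct$ vanishes at $0$, is convex on every interval with no deadline in its interior, and decreases after the last deadline. ∎

When analyzing algorithms, we divide all $D_i$ and $k_i$ by $C$. Feasibility then reads $F_S(t)\le t$, and $k_i\le\kappa$. The appendix uses the original integer units.

### 2.2 Connection with the Knapsack Problem

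Each of our algorithms assigns a positive *cost* $c_i$ to every task and scans by non-increasing $v_i/c_i$, breaking ties lexicographically. We write $c(S)=\sum_{i\in S}c_i$, and likewise for other quantities. The usual knapsack argument (see also [11]) then removes the values from the analysis.

**Lemma 2.** *Suppose that after every prefix of the scan, the accepted set $A$ satisfies $c(O)\le R\,c(A)$ for every feasible subset $O$ of that prefix. Then the algorithm has guarantee $1/R$.*

*Proof.* We have $v(S)=\int_0^\infty c(\{i\in S:v_i/c_i>z\})\,dz$. For each $z$, the tasks with $v_i/c_i>z$ form a prefix. ∎

Below, $A$ and $O$ always have this meaning. If an eager algorithm has rejected $T_i$, there is a time $t$ with
$$F_A(t)>t-f_i(t). \tag{2}$$
We call $t$ a *witness* for $T_i$. Since $A$ is feasible, $f_i(t)>0$, and hence $t>\ell_i$.

### 2.3 Our Core Definition

Take $c_i=D_id_i^{-a}$. Since $\min\{1,x\}\le x^a$, (1) gives
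$$f_i(t)\le c_it^a. \tag{3}$$
We compare these costs with a price on machine time.

**Definition 2.** For $\sigma>0$, the *price function at level $\sigma$* is
$$p(t)=\begin{cases}t^{-a},&0<t\le\sigma,\\ t^{-a}(b+a\sigma/t),&\sigma<t\le N\sigma,\\ 0,&t>N\sigma.\end{cases}$$
The *price* of $T_i$ is $\pi_i=\int p\,df_i=k_i\int_{\ell_i}^{d_i}p(t)\,dt$.

The function $p$ is non-increasing. Its middle piece is the derivative of $(t-\sigma)t^{-a}$. This choice makes the price equal to the cost for every task with latest start exactly $\sigma$.

**Lemma 3.** *Every feasible $O$ has $\pi(O)\le R_s\sigma^b$. Every task with $\ell_i\le\sigma$ has $c_i\le\pi_i$.*

*Proof.* Each superlevel set of $p$ is an interval starting at $0$, and $F_O(t)\le t$. Hence
$$\pi(O)=\int p\,dF_O\le\int p\,dt=\frac{\sigma^b}{b}+(N-1)N^{-a}\sigma^b=R_s\sigma^b.$$

For the second claim, $\pi_i/D_i$ is the average of $p$ over $[\ell_i,d_i]$. If $d_i\le\sigma$, this is at least $d_i^{-a}$. Otherwise $\sigma<d_i\le N\sigma$ by (1). The average is then at least the average over $[\sigma,d_i]$, which equals $d_i^{-a}$. ∎

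## 3. EAGER GREEDY ALGORITHMS

### 3.1 Best Possible Order

> **Algorithm 1: GreedyDL.** Scan by non-increasing $v_id_i^{\,a}/D_i$. Accept $T_i$ if $A\cup\{T_i\}$ is feasible.

Once the order is known, the scan takes $O(n^2)$ arithmetic operations for $n$ tasks, by storing $F_A$ at the deadlines.

**Theorem 4.**

1. *If $\kappa\le\kappa_s$, GreedyDL has guarantee $1/R_s$.*
2. *If $sC$ is an integer, no eager algorithm has a larger guarantee, even for $k=1$. For general $C$, this upper bound holds with $\lceil sC\rceil/C$ in place of $s$.*

*Proof of part 1.* Write $R=R_s$ and fix a prefix. If nothing has been rejected, then $O\subseteq A$. Otherwise choose a witness $t_i$ for every rejected task, and let
$$\sigma=\max_{i\text{ rejected}}\max\{\ell_i,\theta t_i\}.$$

Let $T_j$ attain this maximum, and put $t=t_j$ and $x=t/\sigma$. Then $1<x\le N$. By (1) and the definition of $f_j$,
$$f_j(t)\le\kappa\min\{t-\ell_j,\;t-\theta t\}=\kappa(t-\sigma).$$
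Therefore (2) and the weighted AM–GM inequality give
$$F_A(t)>\sigma\bigl(\kappa+(1-\kappa)x\bigr)\ge\sigma x^{1-\kappa}. \tag{4}$$

Use the prices at level $\sigma$. Every rejected task has $c_i\le\pi_i$ by Lemma 3. Every task has $\min\{c_i,\pi_i\}\ge p(t)f_i(t)$, by (3) and the monotonicity of $p$. Hence
$$c(O)\le\pi(O)+\sum_{i\in A}(c_i-\pi_i)^+\le R\sigma^b+c(A)-p(t)F_A(t).$$
Since $c(A)\ge t^{-a}F_A(t)$ by (3), it follows that
$$R\,c(A)-c(O)\ge t^{-a}F_A(t)\,(R-a+a/x)-R\sigma^b.$$

By AM–GM again, $R-a+a/x\ge Rx^{-a/R}$. Together with (4), this yields
$$R\,c(A)-c(O)\ge R\sigma^b\bigl(x^{\kappa_s-\kappa}-1\bigr)\ge0.$$
Lemma 2 completes the proof. ∎

Part 2 is proved in Appendix A.2.

**Lemma 5.** *As $s\to1$, we have $R_s\sim\ln N/\ln\ln N$, $\;b\to0$ and $N^b\to\infty$.*

*Proof.* Let $\Lambda=\ln N$. The trial exponent $(\ln\Lambda-2\ln\ln\Lambda)/\Lambda$ shows that $R_s\le(1+o(1))\Lambda/\ln\Lambda$.

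The minimizer satisfies $N^b\le sR_s$, so $b\le(1+o(1))\ln\Lambda/\Lambda$. Since $R_s\ge1/b$, the matching lower bound follows. Finally, $b\Lambda\ge\Lambda/R_s\to\infty$. ∎

### 3.2 Unrestricted Parallelism

A task that needs the whole cluster for most of its window can be blocked by very little work. We move such tasks forward in the order by capping their cost. Let $\eta=\sqrt{R_s/N}$.

> **Algorithm 2: GreedyCap.** In normalized units, put $\hat c_i=\min\{D_i,\eta d_i\}\,d_i^{-a}$. Scan by non-increasing $v_i/\hat c_i$. Accept $T_i$ if $A\cup\{T_i\}$ is feasible.

**Theorem 6.** *Let $k=C$.*

1. *GreedyCap has guarantee $(1-o(1))\sqrt{\theta/R_s}$ as $s\to1$, uniformly in $C$.*
2. *If $sC$ is an integer, no eager algorithm has a guarantee above $\sqrt{(\theta+1/(sC))/R_s}$. For general $C$, this holds with $\lceil sC\rceil/C$ in place of $s$.*

*Proof of part 1.* Fix $\epsilon\in(0,1)$ and a nonempty prefix. The first task is always accepted, so $A\neq\emptyset$.

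Call $T_i$ *big* if $D_i>\eta d_i$. In that case $\hat c_i=\eta d_i^{\,b}$. Let $\alpha$ be the capped cost of the big tasks of $A$, and $\beta$ that of its other tasks. Define $\tau$ by $\eta\tau^b=\alpha+\epsilon\beta$.

The big tasks of $A$ have deadlines at most $\tau$, so their total demand is at most $\tau$. With (3),
$$F_A(t)\le\tau+\beta t^a\qquad\text{for all }t. \tag{5}$$

Put $\sigma=(1+1/\epsilon)\tau$. By Lemma 3, the tasks of $O$ with $\ell_i\le\sigma$ have capped cost at most
$$R_s\sigma^b=(1+1/\epsilon)^b\,(R_s/\eta)\,(\alpha+\epsilon\beta). \tag{6}$$

Now consider a rejected $T_i\in O$ with $\ell_i>\sigma$ and witness $t$. We have $F_A(t)>t-f_i(t)\ge\ell_i>\sigma$, so (5) forces $\tau<\epsilon\beta t^a$. Also $\beta t^{-b}\le\beta\tau^{-b}\le\eta/\epsilon$. With $\xi=2\eta/\epsilon$, we obtain
$$t-f_i(t)<(1+\epsilon)\beta t^a\le\xi t. \tag{7}$$
This has two consequences.

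- By (1), $D_i/d_i\ge f_i(t)/t>1-\xi$.
- Let $t'=\max\{t,d_i\}$. By (1), $t-f_i(t)\ge\theta t'$. So (7) gives $d_i^{\,b}\le t'^{\,b}\le(1+\epsilon)\beta N$.

For $s$ near $1$ we have $\xi<1/2$. If two such tasks have $d_j\le d_i$, feasibility of $O$ gives $(1-\xi)(d_i+d_j)\le d_i$, and so $d_j\le2\xi d_i$. Summing a geometric series, these tasks have capped cost at most
$$\frac{(1+\epsilon)\,\eta N\beta}{1-(2\xi)^b}. \tag{8}$$

The remaining tasks of $O$ lie in $A$. We have $R_s/\eta=\eta N=\sqrt{NR_s}$. By Lemma 5, $(1+1/\epsilon)^b\to1$ and $(2\xi)^b\to0$. Adding (6), (8) and $\hat c(A)=\alpha+\beta$ gives
$$\hat c(O)\le(1+2\epsilon+o(1))\sqrt{NR_s}\;\hat c(A).$$
The algorithm does not depend on $\epsilon$, so Lemma 2 proves the claim. ∎

Part 2 is proved in Appendix A.3.

## 4. GENERAL ACCEPTANCE RULES

### 4.1 Large Slackness

Let $m=\lfloor C/k\rfloor$, $q=N^{1/m}$ and $R=ms(q-1)$. Note that $R\ge s\ln N>1$. The following acceptance rule is that of [6].

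> **Algorithm 3: GreedyLazy.** Scan by non-increasing $v_i/D_i$. Accept $T_i$ if, in normalized units, $F_A(t)<t/R$ for all $t\ge d_i$.

As in Lemma 1, only deadlines need to be checked.

**Theorem 7.**

1. *For all $s>1$ and $k\le C$, GreedyLazy accepts a feasible set and has guarantee $1/R$. For large $s$, $\;1/R=1-\frac{1+1/m}{2s}+O(s^{-2})$.*
2. *If $C=mk$, every fixed-order algorithm has guarantee at most $1-\frac{1+1/m}{2s}+O(s^{-3/2})$.*

*The implied constants are absolute.*

For $m\ge2$ the guarantee is strictly larger than $(s-1)/s$. For example, if $s=2$ and $C=2k$, it exceeds $0.6$, whereas $(s-1)/s=(C-k)/C=0.5$.

*Proof of part 1.* We first prove feasibility. Fix a positive time and rescale time and work so that it equals $1$. We must show that $F_A(1)\le1$, and may assume that $F_A(1)$ eventually exceeds $1/R$.

Immediately after it first does so, write $F_A(1)=(1+x_0)/R$. By (1), $x_0\le R/(ms)=q-1$. Put $\tau_0=1$ and $\tau_1=1+x_0$.

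Number the subsequently accepted tasks with $\ell_i<1$ as $1,2,\dots$, and define
$$x_j=Rf_j(\tau_j)/\tau_j\in[0,q-1],\qquad \tau_{j+1}=(1+x_j)\tau_j.$$
By induction, $F_A(\tau_j)\ge\tau_j/R$ just before task $j$ is accepted. The acceptance rule therefore forces $d_j>\tau_j$, and so $\ell_j\ge\theta\tau_j$. Consequently
$$f_j(1)=f_j(\tau_j)\frac{1-\ell_j}{\tau_j-\ell_j}\le\frac sR\,x_j(1-\theta\tau_j).$$

For $j=0$, the last expression equals $x_0/R$. Since $x_j\tau_j=\tau_{j+1}-\tau_j$, summing gives
$$F_A(1)\le\frac sR\Bigl(1+\sum_{j\ge0}x_j-\theta\prod_{j\ge0}(1+x_j)\Bigr).$$
The bracket is affine in each $x_j$, so its maximum has every $x_j\in\{0,q-1\}$. With $r$ nonzero coordinates it equals $1+r(q-1)-q^{r-m}$. This is largest at $r=m$, where it equals $R/s$. Thus $F_A(1)\le1$.

For the guarantee, use $c_i=D_i$ in Lemma 2 and assume that some task has been rejected. Each rejected task has a time $t\ge d_i$ with $F_A(t)\ge t/R$. Choose one for each, and let $\tau$ be the largest. Rejected tasks have $f_i(\tau)=D_i$, so
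$$D(O)\le\tau+\sum_{i\in A}\bigl(D_i-f_i(\tau)\bigr)\le(R-1)F_A(\tau)+D(A)\le R\,D(A).$$
The expansion of $1/R$ follows from $\ln N=1/s+1/(2s^2)+O(s^{-3})$. ∎

Part 2 is proved in Appendix B.1.

### 4.2 Small Slackness

In normalized units, let $u_i=D_i/d_i\le k_i$. Let $I_i$ be the set of integers $j$ for which $(2^{j-1},2^j]$ meets $(\ell_i,d_i]$. By (1), $|I_i|\le w$, where $w=\log_2N+2$. Put
$$\lambda=8\ln(w+1),\qquad L_j(S)=\sum_{i\in S:\,j\in I_i}u_i,\qquad y_j=e^{\lambda L_j(A)}-1.$$

> **Algorithm 4: GreedyPrice.** Scan by non-increasing $v_i/u_i$. Accept $T_i$ if $\sum_{j\in I_i}y_j\le w$.

**Theorem 8.**

1. *If $\kappa\le1/\lambda$, GreedyPrice accepts a feasible set and has guarantee $1/(1+16\lambda)$.*
2. *For all $C$ and $k$, every fixed-order algorithm has guarantee $O(1/\sqrt{\ln\ln N})$ as $s\to1$. In particular, none has a positive guarantee when slackness $1$ is allowed.*

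*Proof of part 1.* Just before $T_i$ is accepted, $L_j(A)\le1/8$ for all $j\in I_i$. Since $u_i\le1/8$, we always have $L_j(A)\le1/4$.

By (1), $F_A$ increases by at most $2^jL_j(A)$ over $(2^{j-1},2^j]$. Hence $F_A(2^j)\le2^{j-1}$ for every $j$, and $A$ is feasible.

Conversely, $j\in I_i$ implies $f_i(2^{j+1})\ge2^{j-1}u_i$. Indeed, the left side equals $u_id_i$ if $d_i\le2^{j+1}$, and is at least $2^jk_i$ otherwise. So every feasible $O$ has $L_j(O)\le4$.

Accepting $T_i$ increases $\sum_jy_j$ by
$$(e^{\lambda u_i}-1)\sum_{j\in I_i}(y_j+1)\le4w\lambda u_i.$$
Thus $\sum_jy_j\le4w\lambda\,u(A)$. Every rejected task has $\sum_{j\in I_i}y_j>w$, so
$$u(O\setminus A)\le\frac1w\sum_jy_jL_j(O)\le16\lambda\,u(A).$$
Apply Lemma 2 with $c_i=u_i$. ∎

Part 2 is proved in Appendix B.2.

## 5. CONCLUDING REMARKS

In the regime of Theorem 4, the knapsack order is right for eager algorithms precisely when $s\ge s^*$. The two terms of $R_s$ explain the transition. Filling an initial time interval blocks tasks that are due inside it, which accounts for $1/b$. It also blocks long tasks that must start inside it, which accounts for $N^b/s$. Favoring late deadlines trades the second loss for the first.

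Two questions remain open. We have not determined the exact eager optimum for $s<s^*$ and $\kappa>\kappa_s$. There is also a quadratic gap between the bounds of Theorem 8.

## A. UPPER BOUNDS FOR EAGER ALGORITHMS

Restricting to instances of slackness at least $\lceil sC\rceil/C$, we may assume that $M=sC$ is an integer. The *shape* of a task is its triple $(D_i,d_i,k_i)$. For an integer $j\ge1$, put $j^+=\lceil Nj\rceil-1$. Then $j^+>j$ whenever $j\ge M$.

### A.1 A Growth Lemma

**Lemma 9.** *Let $\psi_1,\psi_2,\dots$ be finite, nonnegative and not all zero. Put $x_j=j\psi_j$ and $Y_j=\sum_{i<j}\psi_i$. Suppose that $Z>0$ satisfies*
$$Zx_j\ge\max\{Y_j+x_{j^+}/s,\;x_{j^+}\}\qquad\text{for all }j. \tag{9}$$
*Then $Z\ge R_s$.*

*Proof.* We have $Y_j>0$ for large $j$. Let $\gamma=\liminf x_j/Y_j$, which is at least $1/Z$.

For every finite $\gamma'\in(0,\gamma)$, we eventually have $Y_{j+1}\ge(1+\gamma'/j)Y_j$. Multiplying these inequalities from $j$ to $j^+-1$, and letting $\gamma'\to\gamma$, gives
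$$\liminf Y_{j^+}/Y_j\ge N^\gamma. \tag{10}$$

Follow an orbit $j,j^+,j^{++},\dots$ from a large $j$. By (9), $x$ grows by a factor of at most $Z$ per step, and $x\ge Y/Z$ throughout. Comparing with (10) yields $Z\ge N^\gamma$. If $\gamma\ge1$, then $Z\ge N\ge R_s$.

If $\gamma<1$, divide $Zx_j\ge Y_j+x_{j^+}/s$ by $Y_j$ and take lower limits. By (10), $Z\gamma\ge1+\gamma N^\gamma/s$. Hence $Z\ge1/\gamma+N^\gamma/s\ge R_s$. ∎

### A.2 Proof of Theorem 4, Part 2

Let an eager algorithm have guarantee $1/R>0$. We extract from its order a sequence satisfying (9) with $Z=R$.

**Shapes.** Define two shapes with deadline $jM$ and parallelism bound $1$. Shape $P_j$ has demand $1$, and shape $Q_j$ has demand $jC$. Both have slackness at least $s$. The latest start of $Q_{j^+}$ is $j^+M/N$, which lies in $[(j-1)M,\,jM)$. A *$j$-bundle* is one task of shape $Q_j$, or $jC$ tasks of shape $P_j$.

**Thresholds.** Take the task of shape $P_M$ and value $1$ as a reference. Call a task *early* if it equals or precedes the reference, and *late* otherwise.

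Let $\varphi(X)$ be the infimum of the marginal values of early tasks of shape $X$, with $\inf\emptyset=\infty$. Every task of shape $X$ with marginal value below $\varphi(X)$ is late. Set $\psi_j=\min\{\varphi(P_j),\varphi(Q_j)\}$, and define $x_j$ and $Y_j$ as in Lemma 9.

**Instances.** Call a set $E$ of early tasks *$j$-full* if it is feasible and $F_E(jM)=CjM$. On an instance consisting of $E$ and late tasks with latest starts below $jM$, the algorithm accepts exactly $E$. We use two feasible choices for the late tasks.

- Take $CM$ tasks of shape $P_i$ for each $i<j$, and $C$ tasks of shape $Q_{j^+}$. The former run in $((i-1)M,iM]$, and the latter run from their latest start.
- Take $M$ tasks of shape $Q_{j^+}$. They are feasible by Lemma 1.

Let the marginal values of shapes with index $i$ approach $\psi_i$ from below, omitting them if $\psi_i=0$. The guarantee implies
$$R\,v(E)\ge CM\max\{Y_j+x_{j^+}/s,\;x_{j^+}\}. \tag{11}$$

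If $\psi_j<\infty$, then $M$ suitably chosen early $j$-bundles form a $j$-full set of value arbitrarily close to $CMx_j$. So the inequality in (9) holds at $j$ with $Z=R$. In particular, $\psi_{j^+}$ and all $\psi_i$ with $i<j$ are finite. Starting from $\psi_M\le1$, every $\psi_j$ is therefore finite.

Finally, $\psi_M>0$. Otherwise an $M$-full set of arbitrarily small value would precede the reference task and block it. Lemma 9 now gives $R\ge R_s$. ∎

### A.3 Proof of Theorem 6, Part 2

Keep the notation of A.2. Since $k=C$, we may also use the shape $G_j$ with deadline $jM$, demand $jC^2$ and parallelism bound $C$. Its slackness is $s$, and its demand equals that of $C$ bundles. Put $z_j=j\varphi(G_j)$.

A set of $M-C+1$ early $j$-bundles is accepted, and it blocks a late task of shape $G_j$. That task together with $M-C$ of the bundles is feasible. Letting marginal values approach their thresholds gives
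$$\theta x_j+z_j/s\le R\,(\theta+1/M)\,x_j.$$
This also holds when $z_j=0$, and it shows that $z_j$ is finite.

An *early* task of shape $G_j$ together with $M-C$ early $j$-bundles is $j$-full. The value of this set can be made arbitrarily close to $CM(\theta x_j+z_j/s)$. By (11), inequality (9) holds with $Z=R^2(\theta+1/M)$. Lemma 9 gives $R^2(\theta+1/M)\ge R_s$. ∎

## B. UPPER BOUNDS FOR GENERAL ACCEPTANCE RULES

### B.1 Proof of Theorem 7, Part 2

We may assume that $s$ is large. We may also assume it is an integer, since rounding it up changes $1/s$ by $O(s^{-2})$. Put $h=1/s$. Let the guarantee be $r$, and assume $r\ge1-h$, as otherwise we are done.

**Shapes.** Choose a prime $J\in[\sqrt s,2\sqrt s]$. Put $H=Js^2$ and $d_j=H(1+hj/J)$ for $0\le j<J$.

Shape $X_0$ has demand $1$, parallelism bound $1$ and deadline $H$. For $j\ge1$, shape $X_j$ has demand $khd_j$, parallelism bound $k$ and deadline $d_j$. The numbers $hd_j$ are integers. A *supply* of $X_j$ consists of identical tasks of that shape with total demand $Cd_j$. It is feasible.

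**The order is nearly by marginal value.** Suppose that $X_i$ at marginal value $\mu$ precedes $X_j$ at marginal value $\mu'>\mu$. From a supply of the former alone, the algorithm must accept work at least $(1-h)CH$.

Now add a supply of the latter. The total accepted work is at most $(1+h)CH$, so the guarantee requires
$$(1-h)\mu+2h\mu'\ge(1-h)\mu'.$$
Hence $\mu\ge(1-3h)\mu'$. If we give $X_j$ the marginal value $(1-4h)^j$, the supplies are therefore scanned in the order $0,1,\dots,J-1$.

**Accepted work.** Let $CH\cdot W_j$ be the work accepted from supplies $0,\dots,j$. On that prefix, for $j\ge1$, one can run tasks of shape $X_0$ until $\theta d_j\le H$ and then $m$ tasks of shape $X_j$. So the optimum is at least $Cd_j(1-4Jh^2)$, and this also holds for $j=0$. All marginal values are at most $1$, so
$$W_j\ge r+hj/J-O(h^{3/2}).$$

At least a fraction $1-j/J$ of each task of shape $X_j$ must be done by time $H$. With $W_{-1}=0$, feasibility gives
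$$1\ge\sum_{j<J}(W_j-W_{j-1})(1-j/J)=\frac1J\sum_{j<J}W_j. \tag{12}$$

**Indivisibility.** Let $n_j$ count the tasks accepted from supplies $1,\dots,j$, and put $W'_j=W_0+n_jh/m$. Since $W_j-W_0\le2h$, we have $W_j-2h^2\le W'_j\le W_j$. So there is $r'=r-O(h^{3/2})$ such that
$$e_j:=W'_j-r'-hj/J\ge0\qquad\text{for all }j.$$
By (12),
$$1\ge r'+h\,\frac{J-1}{2J}+\frac1J\sum_{j<J}e_j.$$

If $m\ge J$, then $h/m=O(h^{3/2})$ and the claim follows.

If $m<J$, then $m$ and $J$ are coprime. Modulo $1$, the number $me_j/h$ equals a constant minus $mj/J$, so these numbers occupy $J$ equally spaced residues. They are nonnegative, so their average is at least $(J-1)/(2J)$. Thus
$$r\le1-h\Bigl(1+\frac1m\Bigr)\frac{J-1}{2J}+O(h^{3/2}),$$
which proves the claim. ∎

### B.2 Proof of Theorem 8, Part 2

Let $H=\lfloor\log_4\log_2N\rfloor+1$. Take a complete 4-ary tree with depths $0,\dots,H-1$, and number its leaves from $0$, left to right.

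A node $w$ of depth $|w|$ whose leaves are $p,\dots,p'-1$ represents a task with parallelism bound $1$, latest start $2^p$, deadline $2^{p'}$ and value $2^{-|w|}$. Its slackness is at least $s$, because $2^{p'-p}\le N$. Each instance below contains $C$ copies of each of certain nodes. We need two facts.

- If no chosen node is an ancestor of another, all the copies are feasible together, since the intervals $(\ell,d]$ of distinct nodes are disjoint.
- A feasible set contains at most $2C$ tasks on the path from the root to leaf $p$, since each has $f_i(2^{p+1})\ge2^p$.

Define the *rank* of $w$ as the maximum length of a sequence ending at $w$ in which each node is a proper descendant of the next and precedes it in the algorithm's order. Put $r=\lceil\sqrt H\rceil$.

**Case 1: some rank is at least $r$.** Take such a sequence $w_1,\dots,w_r$. Its values satisfy $v_{j+1}\ge2v_j$. Present a random prefix that contains $w_j$ with probability $v_1/v_j$.

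Whenever $w_j$ is present, the algorithm accepts the same number $n_j$ of its copies, and $\sum_j n_j\le2C$. Its expected value is therefore at most $2Cv_1$.

The prefix ends at $w_j$ with probability at least $v_1/(2v_j)$, so the expected optimum is at least $Crv_1/2$. The guarantee is at most $4/r$.

**Case 2: all ranks are below $r$.** Since $\sum_w4^{-|w|}=H$, some set $U$ of nodes of equal rank has $\sum_{w\in U}4^{-|w|}\ge H/r$. Within $U$, ancestors precede their descendants.

Keep each tree edge independently with probability $1/2$. Call a node *reached* if it remains connected to the root, and present the reached nodes of $U$.

Let $n_w$ be the number of accepted copies of $w\in U$. No descendant of $w$ is scanned before $w$, so $n_w$ does not depend on the edges below $w$. Hence, for every leaf $z$ at or below $w$,
$$\mathbb E[n_w\mid w\text{ reached}]=\mathbb E[n_w\mid z\text{ reached}].$$
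The algorithm's expected value is therefore
$$\sum_{w\in U}4^{-|w|}\,\mathbb E[n_w\mid w\text{ reached}]
=4^{-(H-1)}\sum_{z}\mathbb E\Bigl[\sum_{w\in U\text{ on the path to }z}n_w\Bigm|z\text{ reached}\Bigr]\le2C.$$

Now consider the reached nodes of $U$ that keep no edge to a child. None is an ancestor of another, and each $w\in U$ is among them with probability at least $2^{-|w|}/16$. So the expected optimum is at least $CH/(16r)$, and the guarantee is at most $32r/H$.

In both cases the guarantee is $O(1/\sqrt H)=O(1/\sqrt{\ln\ln N})$. ∎
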